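# Pointwise confidence intervals in heteroscedastic regression without Cramér's condition: upper and lower bounds for the coverage error

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G15, Secondary 62G08, 62E20, 60F05.

*Key words and phrases.* Nonparametric regression, coverage error, lower bound, Edgeworth expansion, lattice distribution, wild bootstrap.

**Abstract.** We consider one-sided Cornish–Fisher and wild bootstrap confidence intervals for a regression function at a point, based on a linear estimator with nonrandom bandwidth $h$ and a regular fixed design. The errors are independent, with bounded moments and variances bounded away from zero, but otherwise arbitrary. Apart from the bias and terms of order about $(nh)^{-1}$, we bound the worst-case coverage error from above and below by an explicit functional of the sizes of the weights, taken at two values of a parameter. For a kernel with finitely many zeros, the highest of order $a$, both values are of order $(nh)^{-1/2-a}$. Hence the accuracy known under Cramér's condition persists without it if $a\ge1/2$. It is lost if $a<1/2$, even for nearly constant variances.

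## 1. Introduction

Neumann [Neu92] studied one-sided confidence intervals for a regression function when the error distribution may change freely from one design point to the next. His critical values come from a Cornish–Fisher expansion or from the wild bootstrap. For a kernel of order $r$ he obtained a coverage error of order $O((nh)^{1/2}h^r+(nh)^{-1})$, and thus the rate $n^{-2r/(2r+3)}$. His proof uses Cramér's condition twice: to expand the law of the pivotal statistic, and to show that the residuals are diverse enough to smooth the two-point bootstrap distribution. The condition excludes binary, count and rounded responses. The later uniform expansions of [CCF22], for random designs, assume that the observations have a density.

For identically distributed errors it is known that unequal weights can replace Cramér's condition, see [ABZ76], [KL97] and [KS12]. Heteroscedasticity seems to rule this out, since a slight change of the variances can put the weighted errors on a common lattice. However, the span of that lattice cannot much exceed the smallest weights.

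Our aim is to determine what remains of Neumann's result under moment conditions alone. It turns out that only the sizes of the weights matter, through a quantity that we call their *resolution*. For every weight vector, it bounds the worst-case error of Edgeworth expansions of any length from both sides. It also bounds the worst-case coverage error of the three undersmoothed intervals of [Neu92] from both sides, at every fixed level. The lower bound is attained with errors that take at most three values and have variances as close to 1 as we please.

For kernel estimators this gives a sharp threshold. Neumann's bound holds without Cramér's condition for all Lipschitz kernels. Among kernels of bounded variation with a vanishing order $a$ (Definition 3.2), it holds for all admissible bandwidths if and only if $a\ge1/2$. For $a<1/2$ we find the exact rate. With $r=2$, for instance, the Epanechnikov kernel keeps the rate $n^{-4/7}$, whereas the uniform kernel attains only $n^{-1/3}$. To repair the uniform kernel, a number of additional small weights of order $\log^2n$ is necessary and sufficient.

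## 2. Assumptions and definitions

We observe
$$Y_j=m(x_j)+\varepsilon_j,\qquad j=1,\dots,n,$$
and fix $x_0\in(0,1)$ and $\alpha\in(0,1)$. We assume:

**(A1)** $\|m\|_{C^k[0,1]}\le M_0$ for some integer $k\ge2$.

**(A2)** $\int_0^{x_j}d(t)\,dt=(j-1/2)/n$, where $d$ is a positive Lipschitz density on $[0,1]$.

**(A3)** The $\varepsilon_j$ are independent and centered, with $v_j=E\varepsilon_j^2\ge1/M_2$ and $E|\varepsilon_j|^p\le M_p$ for $p=2,3,\dots$.

The error laws may depend on $j$ and $n$. The estimator is $\widehat m(x_0)=\sum_jW_jY_j$ with nonrandom weights. We write $N=nh$ and assume:

**(A4)** $h\asymp n^{-\lambda}$ with $1/(2k+1)<\lambda<1$. Further, $\sum_jW_j=1$, $|W_j|\le M_1/N$, and $W_j=0$ if $|x_j-x_0|>M_1h$.

The main example is the estimator of [GM79],
$$W_j=\int_{s_{j-1}}^{s_j}\frac1hK\Big(\frac{x-x_0}h\Big)dx,\tag{1}$$
where $s_0=0$, $s_j=(x_j+x_{j+1})/2$ and $s_n=1$. Kernels are bounded, vanish outside $[-1,1]$ and have integral 1. A kernel has order $r$ if its moments of orders $1,\dots,r-1$ vanish and its $r$-th moment does not.

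Let $b_n$ and $V_n=\sum W_j^2v_j$ be the bias and variance of $\widehat m(x_0)$, and put $\beta_n=b_n/V_n^{1/2}$. As in [Neu92], the residuals $\widehat\varepsilon_j=Y_j-\widehat m_f(x_j)$ come from a pilot estimator.

**(A5)** $\widehat m_f$ is of the form (1), with a kernel of order $k$ and bandwidth $f\asymp n^{-1/(2k+1)}$.

Only residuals near $x_0$ will be used. We define
$$\widehat V_n=\sum W_j^2\widehat\varepsilon_j^2,\qquad w_j^*=W_j\widehat\varepsilon_j/\widehat V_n^{1/2},\qquad\widehat\rho=\sum w_j^{*3}.$$
A ratio with denominator zero is read as zero.

The wild bootstrap [HM90] uses $\varepsilon_j^*=\widehat\varepsilon_j\zeta_j$ and $Y_j^*=\widehat m_f(x_j)+\varepsilon_j^*$.

**(A6)** The $\zeta_j$ are i.i.d. and independent of the data. Their law is fixed, has all moments, and satisfies $E\zeta_j=0$ and $E\zeta_j^2=E\zeta_j^3=1$.

This includes the two-point version. Let $\widehat\varepsilon_j^*$ be the residuals of the pilot estimator applied to the $Y_j^*$, and let $P^*$ denote probability given the data.

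Put $z=\Phi^{-1}(1-\alpha)$ and $q(t)=(2t^2+1)/6$. The Cornish–Fisher critical value is $\widehat t_1=z-\widehat\rho\,q(z)$. Let $\widehat t_2$ and $\widehat t_3$ be the $(1-\alpha)$-quantiles under $P^*$ of
$$\frac{\sum W_j\varepsilon_j^*}{(\sum W_j^2\widehat\varepsilon_j^{*2})^{1/2}}\qquad\text{and}\qquad\frac{\sum W_j\varepsilon_j^*}{(\sum W_j^2\varepsilon_j^{*2})^{1/2}},\tag{2}$$
respectively. The intervals of [Neu92, Section 4.1], written in terms of upper quantiles, are
$$I_i=\big[\widehat m(x_0)-\widehat V_n^{1/2}\,\widehat t_i,\ \infty\big),\qquad i=1,2,3.$$

The letters $c,C$ denote positive constants that may change from line to line. All bounds are uniform over the functions, errors and weights that satisfy the assumptions with given constants. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, with the same uniformity.

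## 3. Edgeworth expansions for weighted sums

For a nonzero vector $w\in\mathbb R^n$ let $\bar w=\max_j|w_j|$ and $L_p=L_p(w)=\sum_j|w_j|^p$.

**Definition 3.1.** For $u>0$ and $\kappa>0$ let
$$\nu(u)=\nu_w(u)=\frac1{u^2}\sum_{j:\,|w_j|\le u}w_j^2,\qquad\Lambda_\kappa(w)=\sup_{0<u\le\bar w}u\,e^{-\kappa\nu(u)}.$$
We call $\Lambda_\kappa(w)$ the *resolution* of $w$.

One may read $\nu(u)$ as the effective number of weights of size $u$. The resolution is then roughly the largest scale at which there are only a few weights. It decreases in $\kappa$, lies in $(0,\bar w]$, and satisfies $\Lambda_\kappa(sw)=s\Lambda_\kappa(w)$ for $s>0$.

For an integer $p\ge3$ and $M>1$, let $\mathcal E(p,M)$ be the class of sequences of independent centered variables $\xi_j$ with $E\xi_j^2\ge1/M$ and $E|\xi_j|^p\le M$. Let $F$ be the distribution function of $S=\sum w_j\xi_j$, and let $\chi_l$ be its cumulants. Define polynomials $P_l$ by
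$$\exp\Big\{\sum_{l=3}^{p-1}\frac{\chi_l(\mathrm it)^l}{l!}\,y^{l-2}\Big\}=\sum_{l\ge0}P_l(t)y^l.\tag{3}$$
The Edgeworth expansion $\Psi_p$ is the function with $\Psi_p(-\infty)=0$ and Fourier–Stieltjes transform $\widehat\Psi_p(t)=e^{-\chi_2t^2/2}\sum_{l=0}^{p-3}P_l(t)$.

**Theorem 3.1.** *There are positive constants $c,C,\kappa_1,\kappa_2$, depending only on $p$ and $M$, such that for every $n$ and every unit vector $w\in\mathbb R^n$*
$$c\Lambda_{\kappa_2}(w)-CL_p\ \le\ \sup_{\mathcal E(p,M)}\|F-\Psi_p\|_\infty\ \le\ C\big(\Lambda_{\kappa_1}(w)+L_p\big).$$

The longer proofs are collected in Section 6. For the usual kernels, the order of the resolution does not depend on $\kappa$.

**Definition 3.2.** A kernel $K$ has *vanishing order* $a\ge0$ if there are a finite set $\mathcal Z\subset[-1,1]$ containing $\pm1$ and a point $y_0\in\mathcal Z$ such that $K$ has constant sign on each component of $[-1,1]\setminus\mathcal Z$, and
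$$c\operatorname{dist}(y,\mathcal Z)^a\le|K(y)|\le C|y-y_0|^a,\qquad y\in[-1,1]\setminus\mathcal Z.$$

For a polynomial kernel, $a$ is the highest multiplicity of a root in $[-1,1]$, and $a=0$ if there is none. The uniform, Epanechnikov and biweight kernels have $a=0,1,2$.

**Lemma 3.1.** *Assume (A2), $h\to0$ and $N\to\infty$. Let $w=W/\|W\|$ with $W$ from (1), and fix $\kappa>0$.*

*(i) If $K$ has vanishing order $a$, then $\Lambda_\kappa(w)\asymp N^{-1/2-a}$.*

*(ii) If $K$ is Lipschitz on $\mathbb R$, then $\Lambda_\kappa(w)=O(N^{-3/2})$.*

Here $L_p=O(N^{1-p/2})$. In case (i), every expansion with $p>3+2a$ therefore has a worst-case error of exact order $N^{-1/2-a}$.

Next we prepare for studentization. Arrange the indices by decreasing $|w_j|$ and assign them alternately to sets $J_1$ and $J_2$. Let $w^{(1)}$ and $w^{(2)}$ be the corresponding subvectors of the unit vector $w$. An alternating sum of decreasing nonnegative terms lies between zero and its first term. Hence
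$$\nu_{w^{(i)}}(u)\ge\frac{\nu_w(u)-1}2,\qquad\|w^{(i)}\|^2\ge\frac{1-\bar w^2}2.\tag{4}$$

**Proposition 3.1.** *Let $w$ be a unit vector, $(\xi_j)\in\mathcal E(8,M)$ and $X_j=w_j\xi_j$, with $\sum EX_j^2=1$. Put*
$$S=\sum X_j,\qquad D=\sum X_j^2-1,\qquad\rho=\sum EX_j^3.$$
*For $i=1,2$ let $R_i\ge0$ be a function of $(\xi_j)_{j\in J_i}$. Let $R$ be any random variable, and put $\epsilon=P(|R|>R_1+R_2)$. Then, for $|t|\le t^*$,*
$$P\Big(S\le t+\frac{tD}2+R\Big)=\Phi(t)+\rho\,q(t)\phi(t)+O\big(L_4+\Lambda_\kappa(w)+ER_1+ER_2+\epsilon\big),$$
*where $\kappa>0$ and the implied constant depend only on $M$ and $t^*$.*

*Proof.* Since $L_4\ge\bar w^4$, we may assume that $\bar w$ is below a small constant. Then $S'=S-tD/2$ equals $\sum w_j\xi_j'$, where the variables $\xi_j'=\xi_j-tw_j(\xi_j^2-E\xi_j^2)/2$ belong to a fixed class $\mathcal E(4,M')$.

The variance of $S'$ is $1-t\rho+O(L_4)$, its third cumulant is $\rho+O(L_4)$, and $\rho^2\le CL_3^2\le CL_4$. Theorem 3.1 gives
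$$P(S'\le t)=\Phi(t)+\rho\Big(\frac{t^2}2-\frac{t^2-1}6\Big)\phi(t)+O\big(L_4+\Lambda_{\kappa_1}(w)\big),$$
and the bracket equals $q(t)$. Moreover,
$$|P(S'\le t+R)-P(S'\le t)|\le\epsilon+\sum_{i=1}^2P(|S'-t|\le2R_i).$$
By (4) and Theorem 3.1, the part of $S'$ indexed by $J_{3-i}$ falls into any interval of length $y$ with probability at most $C(y+L_4+\Lambda_{\kappa_1/2}(w))$. Conditioning on $(\xi_j)_{j\in J_i}$ completes the proof. □

We will combine this with the inequality
$$\big|\sqrt{1+D+e}-1-D/2\big|\le D^2+2|e|\qquad(|e|\le1,\ 1+D+e\ge0),\tag{5}$$
which follows from $|\sqrt{1+y}-1-y/2|\le y^2/2$. Note that $D^2\le2D_1^2+2D_2^2$, where $D_i=\sum_{J_i}(X_j^2-EX_j^2)$ and $ED_i^2\le CL_4$. So a term $O(D^2)$ in $R$ costs only $O(L_4)$.

## 4. Confidence intervals for $m(x_0)$

In this section $w=W/\|W\|$. By (A2) and (A4) there are $O(N)$ nonzero weights, and
$$\|W\|\asymp N^{-1/2},\qquad\bar w\asymp N^{-1/2},\qquad L_p=O(N^{1-p/2}).$$

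### 4.1. Bounds for arbitrary weights

The bootstrap quantiles are governed by the resolution of the random vector $w^*$.

**Proposition 4.1.** *Assume (A1) through (A6). There is $\kappa_0>0$ such that, w.o.p.,*
$$|\widehat t_i-\widehat t_1|\le C\big(N^{-1}+\Lambda_{\kappa_0}(w^*)\big),\qquad i=2,3.$$

Comparing this resolution with that of $w$ leads to the upper bound.

**Theorem 4.1.** *Assume (A1) through (A6). There is $\kappa>0$ such that, for $i=1,2,3$,*
$$P(m(x_0)\in I_i)=1-\alpha-\beta_n\phi(z)+O\big(\beta_n^2+N^{-1}+\Lambda_\kappa(w)\big).$$

The converse does not follow from Theorem 3.1. The discrepancy must now occur at the prescribed level. In addition, the randomness of $\widehat V_n$ and $\widehat t_i$ might smooth it away, or the discreteness of the bootstrap might compensate for it. Our main result shows that the loss occurs nevertheless.

**Theorem 4.2.** *Assume (A2) and (A4) through (A6). Let $m=0$ and $0<\gamma\le1/2$. There are $c,\kappa>0$ with the following property. For every $\delta>0$ and all large $n$ there exist independent centered errors, each taking at most three values, with $|\varepsilon_j|\le2$ and $|v_j-1|\le\gamma$, such that*
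$$\big|P(m(x_0)\in I_i)-(1-\alpha)\big|\ge c\Lambda_\kappa(w)-\frac{n^\delta}N,\qquad i=1,2,3.$$

For fixed $i$, let $e_n$ be the supremum of $|P(m(x_0)\in I_i)-(1-\alpha)|$ over (A1) and (A3). We take $M_0>0$ and $M_p\ge2^p$ for $p\ge2$, so that the errors of Theorem 4.2 are included.

### 4.2. Kernel estimators

Let $W$ be given by (1), where $K$ has bounded variation and order $r$, $2\le r\le k$. The argument of [Neu92, Lemma 6.1] gives
$$b_n=\int K(y)\big(m(x_0+hy)-m(x_0)\big)dy+O\big((nN)^{-1}\big).\tag{6}$$
Indeed, the remainder is $\sum_j\int_{\mathcal C_j}K(y)(m(x_j)-m(x_0+hy))\,dy$, where the cells
$$\mathcal C_j=\big[(s_{j-1}-x_0)/h,\ (s_j-x_0)/h\big]$$
have lengths of order $1/N$. Replacing $K$ on each cell by one of its values there costs $O((nN)^{-1})$. What remains is $O(n^{-2})$, because $x_j$ lies within $O(n^{-2})$ of the midpoint of $[s_{j-1},s_j]$.

**Corollary 4.1.** *Assume (A1) through (A6) for such a kernel, with $1/(2r+1)<\lambda<1$.*

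*(i) If $K$ is Lipschitz on $\mathbb R$, or has vanishing order $a\ge1/2$, then*
$$e_n=O\big((nh)^{1/2}h^r+(nh)^{-1}\big).$$

*(ii) If $K$ has vanishing order $a<1/2$, then*
$$e_n\asymp(nh)^{1/2}h^r+(nh)^{-1/2-a}.$$
*The best choice is then $\lambda=(1+a)/(r+1+a)$, which gives*
$$e_n\asymp n^{-\frac{r(1+2a)}{2(r+1+a)}}.$$

*Proof.* By (6), $\beta_n=O(N^{1/2}h^r+N^{-1})=o(1)$. The upper bounds follow from Theorem 4.1 and Lemma 3.1.

For $a<1/2$, Theorem 4.2 with small $\delta$ gives $e_n\ge cN^{-1/2-a}$. Theorem 4.1 and (6), applied to a small multiple of $(x-x_0)^r$, give $e_n\ge cN^{1/2}h^r-CN^{-1/2-a}$. A suitable convex combination of these two inequalities proves the lower bound. Balancing the two terms gives the last assertion. □

The exponent in (ii) increases to Neumann's $2r/(2r+3)$ as $a\uparrow1/2$.

### 4.3. The number of small weights that is needed

A kernel with $a<1/2$ can be repaired at a negligible cost in variance, but not with arbitrarily few extra weights.

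**Corollary 4.2.** *Assume (A1) through (A6).*

*(i) Fix $c_0>0$. If all but $o(\log^2n)$ of the nonzero weights satisfy $|W_j|\ge c_0/N$, then $e_n\ge N^{-1/2-o(1)}$.*

*(ii) Any weights can be supplemented by $O(\log^2n)$ further nonzero weights so that the coverage error becomes $O(|\beta_n|+N^{-1})$. This changes $V_n$ by a factor $1+O(N^{-1}\log n)$ and $b_n$ by $O(n^{-k})$.*

*Proof.* (i) Suppose that at most $\ell^2$ weights are exceptional, where $1\le\ell=o(\log n)$. Let $u_l=2^{-l}c_0/N$. An exceptional weight contributes at most $4/3$ to $\sum_{l=1}^\ell\nu_W(u_l)$, and the others contribute nothing. Thus $\nu_W(u_l)\le4\ell/3$ for some $l\le\ell$, and $\Lambda_\kappa(w)\ge cN^{-1/2}e^{-C\ell}$. Now apply Theorem 4.2.

(ii) Choose $\ell^2$ disjoint groups of $k+1$ consecutive design points in $(x_0+M_1h,\ x_0+2M_1h)$. On each group take a unit vector that annihilates the polynomials of degree less than $k$. For each $l=1,\dots,\ell$, multiply $\ell$ of these vectors by $2^{-l}/N$, and use their entries as additional weights.

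Then (A4) holds with $M_1$ replaced by $\max(2M_1,1)$. The variance changes by $O(\ell/N^2)$ and the bias by $O(\ell n^{-k}/N)$. For the enlarged vector we have $\nu_W(u)\ge c\ell$ whenever $2^{-\ell}/N\le u\le\max|W_j|$. Hence $\Lambda_\kappa(w)\le CN^{-1/2}e^{-c\ell}$. Take $\ell=\lceil C'\log n\rceil$ with $C'$ large and apply Theorem 4.1. □

## 5. Discussion

1) For i.i.d. summands with four moments, Klartag and Sodin [KS12] obtain a normal approximation of order $1/n$ from an arithmetic condition on the weights. An example is $w\propto(1,\sqrt2,-1,-\sqrt2,\dots)$. For non-identically distributed summands they obtain this order for most $w$, with an exceptional set that may depend on the laws.

Theorem 3.1 describes the weights that work for all laws in $\mathcal E(p,M)$ at once, and arithmetic plays no role there. The vector above has resolution of order $n^{-1/2}$, while $w_j\propto j$ has resolution of order $n^{-3/2}$. Our theorem does not contain theirs, since we keep the skewness term and bound the moments individually.

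2) Other substitutes for Cramér's condition are conditions on the laws, such as the weak Cramér condition of [AP17]. In density estimation the smoothing comes from the random positions of the observations [Hal91]. Closest in spirit to Definition 3.1 is the quantitative Prokhorov condition of [DH22]. It gives local expansions for bounded integer-valued summands when their total aperiodicity is at least a large multiple of the logarithm of the variance. In our setting the lattice is not prescribed. Logarithmically many weights are then needed on each of logarithmically many scales, which explains the $\log^2n$ in Corollary 4.2.

3) Corollary 4.1(i) covers binary and Poisson responses whose variances are bounded away from zero. With the Epanechnikov kernel, the two-point wild bootstrap thus keeps Neumann's rate although both the data and the multipliers are discrete.

4) Further Cornish–Fisher terms do not remove the loss. The proof of Theorem 4.2 applies to every critical value with $|\widehat t-z|\le C(|\widehat\rho|+L_4(w^*))$. This includes the normal quantile and all corrections by a fixed polynomial, without constant term, in the sums $\sum_jw_j^{*p}$, $p\ge3$.

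5) As in [HJ95] and [CCF22], the coverage error is measured in the worst case. The unfavourable errors depend on $n$, and we impose no smoothness on the variances as a function of $x$. The lower bound concerns the intervals described here, not all conceivable procedures. We do not claim that the term $N^{-1}$ in Theorem 4.1 is sharp. For irregular weights, the two values of $\kappa$ may lead to different orders.

## 6. Appendix

We use two classical results.

*Smoothing inequality* [Fel71, XVI.3, Lemma 1]. Let $F$ be a distribution function, and let $\Psi$ have limits 0 and 1 at $\mp\infty$ and a bounded derivative. Let $\mathcal F_T$ be the Fejér density, whose Fourier transform vanishes outside $[-T,T]$. Then
$$\|F-\Psi\|_\infty\le2\|(F-\Psi)*\mathcal F_T\|_\infty+\frac{24\|\Psi'\|_\infty}{\pi T}.$$

*Whittle's inequalities* [Whi60]. Let $p\ge2$, and let the $\xi_j$ be independent and centered with bounded moments of order $2p$. Then the $L^p$-norms of $\sum c_j\xi_j$ and $\sum c_{jl}(\xi_j\xi_l-E\xi_j\xi_l)$ are at most $C(\sum c_j^2)^{1/2}$ and $C(\sum c_{jl}^2)^{1/2}$, respectively.

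Both lower bounds rest on the following choice of standard deviations.

**Lemma 6.1.** *Let $0<g\le1$, $u>0$ and $t_0=2\pi/(gu)$. For every $w$ there are $\sigma_j\in[1,1+g]$ such that*

*(i) $t_0w_j\sigma_j\in2\pi\mathbb Z$ whenever $|w_j|>u$;*

*(ii) $|\cos(t_0w_j\sigma_j)|\ge c_g:=\sin(g/2)$ for all $j$;*

*(iii) $\prod_j|\cos(t_0w_j\sigma_j)|\ge e^{-\kappa\nu(u)}$, where $\kappa$ depends only on $g$.*

*Proof.* As $\sigma_j$ varies, $t_0|w_j|\sigma_j$ covers an interval of length $gt_0|w_j|$. If $|w_j|>u$, this length exceeds $2\pi$, so (i) can be arranged.

If $t_0|w_j|\le1$, take $\sigma_j=1$. The cosine is then at least $\max(\cos1,\exp(-t_0^2w_j^2))$.

In the remaining case the interval is longer than $g$, so it contains a point at distance at least $g/2$ from the zeros of the cosine. There the modulus is at least $c_g\ge\exp(-t_0^2w_j^2\log(1/c_g))$.

Since $t_0^2\sum_{|w_j|\le u}w_j^2=(2\pi/g)^2\nu(u)$, assertion (iii) follows. □

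### Proof of Theorem 3.1

Write $\Psi=\Psi_p$, $V=\chi_2\in[1/M,M]$ and $\mathcal D=\|F-\Psi\|_\infty$. Let $\widehat F$ be the characteristic function of $S$, and put $\vartheta=L_p^{1/(p-2)}\le\bar w\le1$. Hölder's inequality gives $|\chi_l|\le CL_l\le C\vartheta^{l-2}$ for $3\le l\le p$. In particular,
$$\|\Psi'\|_\infty\le C,\qquad|\widehat\Psi(t)|\le Ce^{-Vt^2/4}.\tag{7}$$
Hence the concentration function satisfies
$$Q(u):=\sup_yP(y\le S\le y+u)\le2\mathcal D+Cu.\tag{8}$$

**1) Low frequencies.** For a small $\tau=\tau(p,M)$ and $|s|\le\tau$, Taylor's formula gives
$$|Ee^{\mathrm is\xi_j}|\le e^{-s^2/(4M)}.\tag{9}$$
It also gives the cumulant expansion of $\log Ee^{\mathrm is\xi_j}$ with remainder $O(|s|^p)$. Let $B(y)$ be the exponent in (3). For $0<|t|\le\tau/\bar w$ we obtain
$$\widehat F(t)=\exp\{-Vt^2/2+B(1)+O(L_p|t|^p)\}.$$

If $\tau$ is small enough, the $O$-term has modulus at most $Vt^2/8$. So does $B(y)$ on the complex disc $|y|\le2\tau/(\vartheta|t|)$, whose radius is at least 2. Cauchy's estimate then yields
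$$\Big|e^{B(1)}-\sum_{l\le p-3}P_l(t)\Big|\le CL_p|t|^{p-2}e^{Vt^2/8}.$$
Therefore
$$|\widehat F(t)-\widehat\Psi(t)|\le CL_p(|t|^{p-2}+|t|^p)e^{-Vt^2/4},\qquad|t|\le\tau/\bar w.\tag{10}$$

Fix a real Schwartz function whose Fourier transform equals 1 on $[-\tau/2,\tau/2]$ and vanishes outside $[-\tau,\tau]$. Let $\Gamma$ be its primitive with $\Gamma(-\infty)=0$, and put $F_u(x)=E\,\Gamma((x-S)/u)$. By Fourier inversion, (7), (10) and $\bar w^p\le L_p$,
$$\|F_{\bar w}-\Psi\|_\infty\le C\int_{|t|\le\tau/\bar w}\frac{|\widehat F-\widehat\Psi|}{|t|}\,dt+C\int_{|t|\ge\tau/(2\bar w)}\frac{|\widehat\Psi|}{|t|}\,dt\le CL_p.\tag{11}$$

**2) One band of frequencies.** We claim that there is $\kappa_1>0$ with
$$\|F_u-F_{2u}\|_\infty\le Ce^{-2\kappa_1\nu(u)}Q(u)\qquad\text{for all }u>0.\tag{12}$$

We have $F_u(x)-F_{2u}(x)=E\psi((x-S)/u)$, where $\psi(y)=\Gamma(y)-\Gamma(y/2)$. This is a Schwartz function whose Fourier transform is supported in $\tau/4\le|t|\le\tau$. Write $S=U+S'$ with $U=\sum_{|w_j|\le u}w_j\xi_j$. Put $\nu=\nu(u)$ and $\psi_1(y)=E\psi(y-U/u)$.

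By (9) and Fourier inversion, $|\psi_1|\le Ce^{-c_1\nu}$. Since $EU^2\le Mu^2\nu$ and
$$1+y^2\le2\big(1+(y-U/u)^2\big)\big(1+U^2/u^2\big),$$
we also have $|\psi_1(y)|\le C(1+\nu)/(1+y^2)$. A weighted geometric mean of these bounds gives
$$|\psi_1(y)|\le Ce^{-c_1\nu/4}(1+\nu)^{3/4}(1+y^2)^{-3/4}.$$

Let $Q'$ be the concentration function of $S'$. Summing over unit intervals, we get
$$|F_u(x)-F_{2u}(x)|=|E\psi_1((x-S')/u)|\le Ce^{-c_1\nu/4}(1+\nu)^{3/4}Q'(u).$$
By Chebyshev's inequality, $|U|\le u\sqrt{2M\nu}$ with probability at least $1/2$. Independence therefore gives
$$Q'(u)\le2Q\big(u+2u\sqrt{2M\nu}\big)\le C(1+\nu)^{1/2}Q(u).$$
This proves (12) with $\kappa_1=c_1/16$.

**3) The upper bound.** For $T=\tau/(2u)$ we have $F*\mathcal F_T=F_u*\mathcal F_T$. The smoothing inequality gives
$$\mathcal D\le2\|F_u-\Psi\|_\infty+Cu.\tag{13}$$

Let $\Lambda=\Lambda_{\kappa_1}(w)$ and $u_l=2^{-l}\bar w$. For a constant $A$ to be chosen, let $\ell$ be the largest $l\ge1$ with $u_l\ge A\Lambda$, and let $\ell=0$ if there is none. Then $u_\ell\le2A\Lambda$. By the definition of $\Lambda$, we have $e^{-2\kappa_1\nu(u_l)}\le(\Lambda/u_l)^2$.

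Apply (13) with $u=u_\ell$, telescope, and use (8), (11) and (12):
$$\mathcal D\le CL_p+C_1\sum_{l=1}^\ell\frac{\Lambda^2}{u_l^2}(\mathcal D+u_l)+Cu_\ell\le CL_p+\frac{2C_1}{A^2}\mathcal D+\frac{2C_1}A\Lambda+2CA\Lambda.$$
The constants do not depend on $A$. The choice $A^2=4C_1$ proves the upper bound.

**4) The lower bound.** Choose $g\in(0,1]$ with $(1+g)^p\le M$. Fix $u\le\bar w$, and let $\xi_j=\pm\sigma_j$ with equal probabilities, where $\sigma_j$ and $t_0$ are as in Lemma 6.1. Put $R(s)=\widehat F(t_0+s)/\widehat F(t_0)$, which is real. For $|s|\le c_g/4$,
$$R(s)R(-s)=\prod_j\Big(1-\frac{\sin^2(sw_j\sigma_j)}{\cos^2(t_0w_j\sigma_j)}\Big)\ge1-\frac{4s^2}{c_g^2}\ge\frac34.$$
By continuity $R$ is positive on this interval, so $R(s)+R(-s)\ge1$ there.

Let $\omega$ be a fixed smooth even probability density supported in the interval. By Lemma 6.1(iii),
$$\Big|\int\widehat F(t_0+s)\,\omega(s)\,ds\Big|\ge\tfrac12e^{-\kappa_2\nu(u)}.$$
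By (7) and $t_0\ge2\pi/\bar w$, the same integral with $\widehat\Psi$ is $O(\bar w^p)$. The difference of the two integrals equals
$$\int e^{\mathrm it_0x}\,\widehat\omega(x)\,d(F-\Psi)(x),$$
whose modulus is at most $Ct_0\mathcal D$ by partial integration. Thus $\mathcal D\ge cue^{-\kappa_2\nu(u)}-CL_p$. It remains to take the supremum over $u$. □

### Proof of Lemma 3.1

Put $\omega_j=N|W_j|=N|\int_{\mathcal C_j}K|$. Then $\bar\omega\asymp1$ and $\Lambda_\kappa(w)\asymp N^{-1/2}\Lambda_\kappa(\omega)$.

(i) At most $2\#\mathcal Z$ cells meet $\mathcal Z$. On any other cell inside $[-1,1]$ the kernel has constant sign, and $|K|\ge cN^{-a}$ on its middle third. For these cells $\omega_j\ge c_1N^{-a}$. Hence $\nu_\omega(c_1N^{-a}/2)\le2\#\mathcal Z$, which gives the lower bound.

For $a=0$ the upper bound is $\Lambda_\kappa(\omega)\le\bar\omega$. Let $a>0$, and number the cells from $y_0$ into an adjacent component of $[-1,1]\setminus\mathcal Z$. For $3\le l\le cN$ the $l$-th cell has $\omega_j\asymp(l/N)^a$. Given $u\le\bar\omega$, consider the cells with $c_2Nu^{1/a}\le l\le2c_2Nu^{1/a}$ and $l\ge3$, where $c_2$ is small. They satisfy $cu\le\omega_j\le u$, so
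$$\nu_\omega(u)\ge cNu^{1/a}-C.\tag{14}$$
Therefore $\Lambda_\kappa(\omega)\le C\sup_{u>0}u\exp(-c\kappa Nu^{1/a})\le CN^{-a}$.

(ii) Let $K_j$ be the average of $K$ over $\mathcal C_j$, so that $\omega_j\asymp|K_j|$. The numbers $|K_j|$ start at 0, reach at least $1/3$, and move in steps of size $O(1/N)$. For $u\le\bar\omega$ and small $c_2$, at least $cNu-1$ of them lie in $[c_2u,2c_2u]$. This gives (14) with $a=1$. □

The next lemma controls the effect of estimating the errors.

**Lemma 6.2.** *Assume (A1) through (A6), and let $w=W/\|W\|$. The following statements hold w.o.p.*

*(i) $|\widehat\varepsilon_j-\varepsilon_j|\le N^{-1/2}$ for all $j$ with $w_j\ne0$.*

*(ii) $|\sum w_j^2(\varepsilon_j^2-v_j)|\le N^{-1/4}$ and $\sum w_j^4\widehat\varepsilon_j^4\le C/N$.*

*(iii) $|\sum w_j^l(\widehat\varepsilon_j^{\,l}-\varepsilon_j^l)|\le C/N$ for $l=2,3$.*

*(iv) $P^*\big(|\sum w_j^2(\widehat\varepsilon_j^{*2}-\varepsilon_j^{*2})|>1/N\big)\le1/N$.*

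*Proof.* Let $H$ be the smoothing matrix of $\widehat m_f$, and let $\mu=(nf)^{-1/2}$. All indices involved belong to design points within $O(f)$ of $x_0$. For these,
$$|H_{jl}|\le C\mu^2,\qquad\sum_l|H_{jl}|\le C,\qquad|(Hm)_j-m(x_j)|\le C(f^k+n^{-1})\le C\mu.$$
By (A4) and (A5) there is $\delta>0$ with $n^{5\delta}\mu\le N^{-1/2}$ for large $n$.

Let the $\xi_j$ be independent and centered with all moments bounded. Let $\Delta_j=(H\xi)_j+g_j$ with constants $|g_j|\le C\mu$. Then $\sum w_j^2\xi_j\Delta_j$ has mean $O(\mu^2)$, and the coefficients of its linear and quadratic parts have sum of squares $O(\mu^2/N)$. By the inequalities of Whittle and Markov, w.o.p.
$$\max|\xi_j|\le n^\delta,\qquad\max|\Delta_j|\le n^\delta\mu,\qquad\Big|\sum w_j^2\big((\xi_j-\Delta_j)^2-\xi_j^2\big)\Big|\le\frac{n^{2\delta}\mu}{N^{1/2}}.\tag{15}$$

Take first $\xi=\varepsilon$ and $g=Hm-m$, so that $\Delta=\varepsilon-\widehat\varepsilon$. This gives (i), and (iii) for $l=2$. Assertion (ii) follows from (i) and Whittle's inequality for the centered sums of $w_j^2\varepsilon_j^2$ and $w_j^4\varepsilon_j^4$. The sum in (iii) for $l=3$ is at most
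$$C\bar w\max|\Delta_j|\sum w_j^2(1+\varepsilon_j^2)\le C/N.$$

With the same $\Delta$ we have $\varepsilon^*-\widehat\varepsilon^*=H\varepsilon^*+H\Delta-H\varepsilon$. On the event (15), $|\widehat\varepsilon_j|\le2n^\delta$ and $|(H\Delta-H\varepsilon)_j|\le Cn^\delta\mu$. We may therefore apply (15) again, under $P^*$, with $\xi=n^{-\delta}\varepsilon^*$ and $g=n^{-\delta}(H\Delta-H\varepsilon)$. It bounds the sum in (iv) by $n^{4\delta}\mu N^{-1/2}\le1/N$. □

### Proof of Proposition 4.1

We work on the event of Lemma 6.2. There $\widehat V_n\asymp\|W\|^2$, and $w^*$ is a unit vector with
$$\widehat\rho^{\,2}\le L_4(w^*)\le C/N,\qquad\bar w^*\le CN^{-1/4}.\tag{16}$$

The statistics (2) have the form $S^*/\sqrt{1+D^*+e}$, where $S^*=\sum w_j^*\zeta_j$ and $D^*=\sum w_j^{*2}(\zeta_j^2-1)$. Outside an event of $P^*$-probability $O(1/N)$, we have $|e|\le C/N$ and the denominator is positive. This follows from Lemma 6.2(iv) and Chebyshev's inequality.

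By (5) and Proposition 3.1, both conditional distribution functions equal
$$\Phi(t)+\widehat\rho\,q(t)\phi(t)+O\big(N^{-1}+\Lambda_{\kappa_0}(w^*)\big),\qquad|t|\le|z|+1.$$
By (16) the remainder tends to zero. The main term has derivative at least $c$ on this interval, and its value at $\widehat t_1$ is $1-\alpha+O(1/N)$. The assertion follows. □

### Proof of Theorem 4.1

We may assume $|\beta_n|\le1$, since the assertion is trivial otherwise.

**1) The resolution of $w^*$.** By (A3) and the inequalities of Paley–Zygmund and Markov, there is $c_1>0$ such that the indicators $\iota_j=1\{c_1\le|\varepsilon_j|\le1/c_1\}$ satisfy $E\iota_j\ge c_1$. By Lemma 6.2 and (16), there is a constant $B$ such that w.o.p.
$$\bar w^*\le BN^{-1/4},\qquad|w_j|/B\le|w_j^*|\le B|w_j|\quad\text{whenever }\iota_j=1.$$

Put
$$\widetilde\nu(u)=u^{-2}\sum_{j\in J_1,\ |w_j|\le u}w_j^2\iota_j.$$
If $Bu\le y<2Bu$, then $\nu_{w^*}(y)\ge\widetilde\nu(u)/(4B^4)$. Hence, w.o.p.,
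$$\Lambda_{\kappa_0}(w^*)\le R_0:=2B\sum_uu\,e^{-c_2\widetilde\nu(u)},\qquad c_2=\frac{\kappa_0}{4B^4},$$
where $u$ runs through the integer powers of 2 not exceeding $N^{-1/4}$. The variable $R_0$ depends only on the errors indexed by $J_1$.

For $0\le y\le1$ we have $Ee^{-c_2y\iota_j}\le\exp(-c_1(1-e^{-c_2})y)$. By independence and (4), there is $\kappa>0$ with
$$ER_0\le C\sum_uu\,e^{-2\kappa\nu(u)}.$$
Let $\Lambda=\Lambda_\kappa(w)$ and split this sum into three parts.

- The terms with $u\le\Lambda$ sum to at most $2\Lambda$.
- A term with $\Lambda<u\le\bar w$ is at most $\Lambda^2/u$, so these also sum to at most $2\Lambda$.
- For $u>\bar w$ we have $\nu(u)=u^{-2}\ge N^{1/2}$, so these terms sum to $O(1/N)$.

Thus $ER_0\le C(\Lambda+N^{-1})$.

**2) The coverage event.** We use the notation of Proposition 3.1 with $X_j=W_j\varepsilon_j/V_n^{1/2}$, and put $D'=\sum X_j^3-\rho$. By Lemma 6.2, w.o.p.
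$$\widehat V_n/V_n=1+D+e,\qquad\widehat\rho=\frac{\rho+D'+e'}{(1+D+e)^{3/2}},$$
with $|e|+|e'|\le C/N$ and $|D|\le1/4$. Since $\rho^2\le C/N$, this gives $\widehat\rho-\rho=O(|D'|+D^2+N^{-1})$.

The interval $I_i$ covers $m(x_0)$ if and only if $S+\beta_n\le\sqrt{1+D+e}\ \widehat t_i$. Put $t=z-\rho\,q(z)-\beta_n$. By (5), Proposition 4.1 and part 1, this event has the form $\{S\le t+tD/2+R\}$, where w.o.p.
$$|R|\le C\big(N^{-1}+\beta_n^2+D^2+|D'|+R_0\big).$$

Split $D$ and $D'$ into their centered sums over $J_1$ and $J_2$. Each part of $D'$ has absolute mean at most $CL_6^{1/2}\le C/N$. So Proposition 3.1 applies with $ER_1+ER_2\le C(N^{-1}+\beta_n^2+\Lambda)$. Finally,
$$\Phi(t)+\rho\,q(t)\phi(t)=1-\alpha-\beta_n\phi(z)+O(\rho^2+\beta_n^2).$$
Taking the smaller of the two values of $\kappa$ completes the proof. □

### Proof of Theorem 4.2

We construct a family of error laws under which the critical values are nearly constant while the lattice moves past them. We then compute a Fourier coefficient of the coverage probability along this family.

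There are $O(N)$ nonzero weights, and $\bar w^2\le C/N$. Hence there is $c_0\in(0,1)$ such that at least $cN$ indices have $|w_j|>c_0\bar w$. Since $\nu(c_0u)\le c_0^{-2}\nu(u)$, it suffices to prove the bound with $ue^{-\kappa\nu(u)}$ in place of $\Lambda_\kappa(w)$, uniformly in $0<u\le c_0\bar w$. We may assume that $\delta$ is so small that $n^\delta=o(N^{1/2})$. As $\delta$ is arbitrary, a constant factor in front of $n^\delta/N$ does no harm.

**1) The errors.** Fix such a $u$, put $g=\gamma/3$, and take $t_0$ and $\sigma_j$ from Lemma 6.1. Let
$$s^2=\sum w_j^2\sigma_j^2\in[1,4],\qquad\omega_j=w_j\sigma_j/s.$$
Among the indices with $|w_j|>c_0\bar w$, choose disjoint groups $G_l$, $1\le l\le\log_2n$, of $\lceil\log^2n\rceil$ indices each. Their union $G$ has $O(\log^3n)$ elements.

Under $P_0$, let the $\eta_j$ be independent with the following laws.

- For $j\notin G$, $\eta_j=\pm1$ with equal probabilities.
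- For $j\in G_l$, $\eta_j\in\{-1,0,1\}$ with $P_0(\eta_j=0)=g$ and $E_0\eta_j=g2^{-l}$.

The groups will smooth the bootstrap distribution without smoothing the true one. Put
$$Z=\sum\omega_j(\eta_j-E_0\eta_j),\qquad\psi(\theta)=\log E_0e^{\theta Z},\qquad dP_\theta=e^{\theta Z-\psi(\theta)}dP_0.$$
Hoeffding's lemma gives $\psi(\theta)\le\theta^2/2$.

For $|\theta|\le\log n$ we consider, under $P_\theta$, the errors
$$\varepsilon_j=\sigma_j(\eta_j-\mu_j),\qquad\mu_j=E_\theta\eta_j.$$
They are independent and centered. The tilting changes the probabilities of the values of $\eta_j$ by factors $1+O(N^{-1/2}\log n)$. Thus $|\varepsilon_j|\le2$ and $|v_j-1|\le\gamma$ for large $n$. In particular, Lemma 6.2 and Proposition 4.1 hold uniformly in $u$ and $\theta$.

**2) The critical values.** We have
$$\psi''(0)=1+O(\#G/N),\qquad\psi'''(0)=O(\#G\,N^{-3/2}),\qquad\|\psi^{(4)}\|_\infty\le C/N.$$
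Hence $\psi'(\theta)=\theta+O(n^\delta/N)$, and
$$\frac{\widehat m(x_0)}{s\|W\|}=Z-\psi'(\theta)=Z-\theta+O(n^\delta/N).\tag{17}$$

For $j\notin G$ we have $|\mu_j|\le CN^{-1/2}\log n$ and
$$(\eta_j-\mu_j)^2=1-\mu_j^2-2\mu_j(\eta_j-\mu_j),\qquad|E_\theta(\eta_j-\mu_j)^3|\le2|\mu_j|.$$
We apply Whittle's inequality to these indices and bound the terms with $j\in G$ individually. It follows that, w.o.p.,
$$\sum\omega_j^2(\eta_j-\mu_j)^2=1+O(n^\delta/N),\qquad\sum\omega_j^3(\eta_j-\mu_j)^3=O(n^\delta/N).$$
With Lemma 6.2(iii) this yields, w.o.p.,
$$\frac{\widehat V_n^{1/2}}{s\|W\|}=1+O(n^\delta/N),\qquad\widehat\rho=O(n^\delta/N).\tag{18}$$

By Hoeffding's inequality, w.o.p. every $G_l$ contains at least $\frac g2\log^2n$ indices with $\eta_j=0$. For these indices Lemma 6.2(i) gives
$$|\widehat\varepsilon_j|=\sigma_jg2^{-l}+O(N^{-1/2}\log n).$$
So $|w_j^*|\asymp2^{-l}N^{-1/2}$, provided that $2^{-l}\ge n^\delta N^{-1/2}$. Since the residuals are bounded, we also have $\bar w^*\le CN^{-1/2}$. Therefore
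$$\nu_{w^*}(y)\ge c\log^2n\qquad\text{for }Cn^\delta/N\le y\le\bar w^*,$$
and so $\Lambda_{\kappa_0}(w^*)\le Cn^\delta/N$. By Proposition 4.1 and (18), w.o.p. $\widehat t_i=z+O(n^\delta/N)$ for all three $i$.

Put $X=Z-z$ and $\epsilon=Cn^\delta/N$ with $C$ large. Together with (17) and (18), we conclude that for $|\theta|\le\log n$ and $i=1,2,3$,
$$\big|P_\theta(m(x_0)\in I_i)-P_\theta(X\le\theta)\big|\le P_\theta(|X-\theta|\le\epsilon)+N^{-1}.\tag{19}$$

**3) Averaging over the family.** For $\theta\in\mathbb R$ define
$$\Pi(\theta)=\exp\{\psi(\theta)-\theta^2-\theta z\}\le\exp\{-\theta^2/2-\theta z\}.$$
This weight is chosen so that
$$\Pi(\theta)\,dP_\theta=e^{\theta(X-\theta)}\,dP_0.\tag{20}$$
From $\psi(\theta)\le\theta^2/2$ we get $P_0(|Z|>y)\le2e^{-y^2/2}$, and hence $E_0e^{X^2/4}\le C$. By (20),
$$\int P_\theta(|X-\theta|\le\epsilon)\,\Pi(\theta)\,d\theta\le2\epsilon\,E_0e^{\epsilon(|X|+\epsilon)}\le C\epsilon.\tag{21}$$

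The function $\theta\mapsto e^{\theta(X-\theta)}=e^{X^2/4}e^{-(\theta-X/2)^2}$ equals 1 at $\theta=X$. Two partial integrations give, for $t>0$,
$$\int_X^\infty e^{\mathrm it\theta}e^{\theta(X-\theta)}d\theta=\frac{\mathrm i}te^{\mathrm itX}+O\big(t^{-2}e^{X^2/4}\big).$$
The same integral over $\mathbb R$ is $O(t^{-2}e^{X^2/4})$. Taking expectations and using (20), we obtain
$$\int\big(P_\theta(X\le\theta)-(1-\alpha)\big)e^{\mathrm it\theta}\,\Pi(\theta)\,d\theta=\frac{\mathrm i}tE_0e^{\mathrm itX}+O(t^{-2}).\tag{22}$$

Choose $t=st_0\asymp1/u$, so that $t^{-2}\le C/N$. For $|w_j|>u$, and in particular for $j\in G$, we have $t\omega_j\eta_j\in2\pi\mathbb Z$. By Lemma 6.1,
$$|E_0e^{\mathrm itX}|=\prod_{|w_j|\le u}|\cos(t_0w_j\sigma_j)|\ge e^{-\kappa\nu(u)}.$$
The right-hand side of (22) thus has modulus at least $cue^{-\kappa\nu(u)}-C/N$.

Let
$$\Delta=\sup_{|\theta|\le\log n}\ \min_{i}\ \big|P_\theta(m(x_0)\in I_i)-(1-\alpha)\big|.$$
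We have $\int\Pi\le C$ and $\int_{|\theta|>\log n}\Pi\le C/N$. By (19) and (21), the left-hand side of (22) has modulus at most $C\Delta+Cn^\delta/N$. Hence
$$\Delta\ge cue^{-\kappa\nu(u)}-Cn^\delta/N,$$
where $c$ and $\kappa$ do not depend on $\delta$. Any $\theta$ that attains at least half of the supremum provides the required errors. □
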